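# Exact minimax risk in semi-functional partial linear regression with Gaussian curves

Claude

*Autonomous unpublished manuscript*

**Abstract** We study partial linear regression when the nonparametric covariate is a Gaussian curve with regularly varying covariance eigenvalues and the nuisance operators are bounded and Lipschitz. Under moment and nondegeneracy conditions, the minimax risk is determined up to a factor $1+o(1)$, both for the regression operator and for the linear parameter. The constants come from a water-filling problem for the von Neumann entropy. The smallest error for the parameter with $n$ curves is asymptotically an explicit multiple of the smallest squared error for the operator with $n^2$ curves. For Brownian curves both are of order $(\log n)^{-3}$. The bounds are attained without knowing the covariance or the Lipschitz constants. With one scalar covariate, we also show that the $k$NN estimator of the parameter, and that of the operator when the parameter is known, lose at least a factor $\log n$. This holds for all nonnegative weights computed from the curves alone, whatever the semi-metric.

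**Keywords** Functional data analysis · Partial linear regression · Exact minimax constant · $k$NN estimate · Gaussian process

## 1 Introduction

We consider the semi-functional partial linear regression (SFPLR) model

$$Y=X^T\beta+m(\zeta)+\varepsilon, \tag{1.1}$$

in which $X\in\mathbb R^p$, the curve $\zeta$ has law $\mu$ on a separable Hilbert space $\mathcal F$, and $\beta$ and $m$ are unknown. Aneiros-Pérez and Vieu (2006) estimated this model with kernel weights, and Ling et al. (2020) with $k$-nearest-neighbour ($k$NN) weights. Both obtain a $\sqrt n$-normal estimator of $\beta$ when $m$ and $g=E(X\mid\zeta=\cdot)$ are Hölder continuous. However, Ling et al. assume regularly varying small ball probabilities. For the Hilbert norm this excludes every Gaussian process of infinite rank. How accurately the model can be estimated from such curves, and whether a well chosen semi-metric makes $k$NN optimal, are questions outside that theory.

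For the operator alone, slow rates are well documented. See Mas (2012) and Chagny and Roche (2016) for bounds based on small balls, and Meister (2016) for bounds based on entropy. Adcock et al. (2024) approximate Lipschitz operators by Hermite polynomials, and Liu (2026) studies their minimax rates under product input laws. These last two works are the closest to our result on $m$, and no priority is claimed for its order of magnitude. Exact constants are classical for ellipsoids (Pinsker 1980), also in many variables (Ingster and Stepanova 2011), but a Lipschitz ball is not an ellipsoid.

For parameters such as $\beta$, rates have been studied with finite-dimensional covariates (Robins et al. 2008, 2009) and over neighbourhoods of black-box pilot estimates (Balakrishnan et al. 2023; Jin et al. 2025; Hu and Simchi-Levi 2026). We know of no exact constant for either component of (1.1) with Gaussian curves and Lipschitz operators.

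This paper finds both constants. Suppose that the covariance eigenvalues $\lambda_j$ vary regularly with index $-a<-1$, and put

$$r_n=(a+1)A_a^{\,a}\,\frac{\lambda_{\lceil\log n\rceil}}{\log n},\qquad A_a=\int_0^\infty\{s\tanh(s/2)\}^{1/a}\frac{s\,ds}{4\sinh^2(s/2)}. \tag{1.2}$$

Let $m$ and $g$ have Lipschitz constants $L_m$ and $L_g$, and let $E\operatorname{Var}(X\mid\zeta)\succeq\Sigma_0I$. Under the boundedness and moment conditions of Sect. 3,

- the minimax mean integrated squared error for $m$ is equivalent to $L_m^2r_n$;
- the minimax root mean squared error for $\beta$ is equivalent to $L_mL_g\,r_{n^2}/\Sigma_0$.

The lower bounds already hold with Gaussian errors independent of the covariates. For $p=1$, we further show that local averaging with weights computed from the curves cannot reach even these orders.

Section 2 defines the estimators and Sect. 3 states the results. Section 4 treats Brownian curves, Sect. 5 discusses limitations, and Sect. 6 contains the proofs.

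## 2 Model and estimators

We observe i.i.d. copies $(Y_i,X_i,\zeta_i)$, $1\le i\le n$, from (1.1). Write $\delta_n=(\log n)^{-1/4}$ and

$$\psi(s)=s\tanh(s/2),\qquad S(x)=(1+x)\log(1+x)-x\log x.$$

Given a finite or summable sequence of positive numbers $\lambda_j$ and $t>0$, define $s_j$ by $\psi(s_j)=t/\lambda_j$, and set

$$x_j=\frac1{e^{s_j}-1},\qquad \alpha_j=\frac{x_j(1+x_j)}{\lambda_j},\qquad H(t)=\sum_jS(x_j),\qquad T=\sum_j\alpha_j. \tag{2.1}$$

The function $H$ decreases continuously from $\infty$ to $0$. Direct calculation gives

$$\frac{t(2x_j+1)}{\lambda_j}=s_j,\qquad S(x_j)=\log(1+x_j)+s_jx_j,\qquad t\alpha_j=\frac{s_j}{2\sinh s_j}\le\frac12. \tag{2.2}$$

Take a finite sequence $\lambda_1,\dots,\lambda_J$ and a *level* $h>0$, and let $t$ solve $H(t)=h$. Let $\gamma$ be the standard Gaussian law on $\mathbb R^J$ and $V(y)=\sum_j\alpha_jy_j^2$. The quadratic form

$$\mathcal Q(u)=\int\Big\{\sum_j\lambda_j^{-1}(\partial_ju)^2+\big(V-(1+\delta_n)T\big)_+u^2\Big\}\,d\gamma, \tag{2.3}$$

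defined on the Gaussian Sobolev space, has discrete spectrum in $L^2(\gamma)$. Let $\Pi$ be the orthogonal projection onto its eigenspaces with eigenvalue at most $(1-\delta_n)T$.

The first $n_0=\lfloor n/2\rfloor$ curves are used to estimate the design. Let $(\hat\lambda_j,\hat e_j)$ be the eigenpairs of $\hat\Gamma=n_0^{-1}\sum_{i\le n_0}\zeta_i\otimes\zeta_i$, and put

$$J=\#\{j:\hat\lambda_j\ge n^{-1/20}\},\qquad y(\zeta)=\big(\hat\lambda_j^{-1/2}\langle\zeta,\hat e_j\rangle\big)_{j\le J},\qquad y_i=y(\zeta_i).$$

For $b=1,2$, let $\Pi_b$ be the projection built from $\hat\lambda_1,\dots,\hat\lambda_J$ at level $(1-\delta_n)b\log n$, and let $K_b$ be its kernel. If $J=0$, both estimators below are set to zero.

The following sums run over the remaining $n_1=n-n_0$ observations. If $R$ is $Y$ or a coordinate of $X$, put

$$R_i^*=R_i\,1\{|R_i|\le n^{\delta_n/4},\ |y_i|^2\le n^{1/10}\}.$$

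For two such variables define

$$\hat C(R,R')=\frac1{n_1}\sum_iR_iR_i'-\frac1{n_1(n_1-1)}\sum_{i\ne l}R_i^*R_l'^*K_2(y_i,y_l).$$

The estimators are

$$\hat\beta_n=\hat C(X,X)^{-1}\hat C(X,Y),\qquad \hat m_n(\zeta)=\frac1{n_1}\sum_i(Y_i^*-X_i^{*T}\hat\beta_n)K_1(y(\zeta),y_i). \tag{2.4}$$

We replace $\hat\beta_n$ by $0$ if it is undefined or has norm above $\log n$, and we clip $\hat m_n$ to $[-\log n,\log n]$.

*Remark 1* The statistic $\hat C$ is a second-order estimator of the kind used by Laurent (1996) and Robins et al. (2008). Since it averages over pairs, it can use almost $n^2$ basis functions. The new element is the space defined by (2.3). Without the second term of $\mathcal Q$, that space would be spanned by Hermite polynomials. Many of these concentrate on atypical curves, where a bounded operator has almost no $L^2$ mass. The second term discards them.

## 3 Asymptotic properties

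### 3.1 Technical assumptions

Fix $L_m,L_g,\Sigma_0>0$ and $B\ge100\Sigma_0^2$. The Euclidean norm is denoted by $|\cdot|$.

**(A1)** $\mu$ is a centred Gaussian law whose covariance $\Gamma$ has eigenpairs $(\lambda_j,e_j)$, with $\lambda_1\ge\lambda_2\ge\dots>0$ regularly varying of index $-a$, $a>1$.

**(A2)** $E(\varepsilon\mid X,\zeta)=0$. For the norm of $\mathcal F$, the operator $m$ is $L_m$-Lipschitz and $g:\mathcal F\to\mathbb R^p$ is $L_g$-Lipschitz.

**(A3)** $\Sigma:=E\operatorname{Var}(X\mid\zeta)\succeq\Sigma_0I$.

**(A4)** Each of $|\beta|$, $\sup|m|$, $\sup|g|$, $\max_jEX_j^4$ and $E\varepsilon^4$ is at most $B$.

For fixed $\mu$, let $\mathcal P$ be the set of laws satisfying (A2)–(A4). Fix $\sigma>0$ with $3\sigma^4\le B$. Let $\mathcal P_0\subset\mathcal P$ be the submodel in which $\varepsilon\sim N(0,\sigma^2)$ is independent of $(X,\zeta)$.

### 3.2 Main results

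Put $\Delta_n=L_mL_g\,r_{n^2}/\Sigma_0$, and note that $r_{n^2}\sim2^{-(a+1)}r_n$.

**Theorem 1** *Assume (A1), and let $\mathcal P'$ be either $\mathcal P$ or $\mathcal P_0$. The infima below are over all estimators, which may depend on $\mu$ and on the constants of the model.*

(i) $\displaystyle\inf_{\tilde m}\sup_{\mathcal P'}E\int(\tilde m-m)^2d\mu\ \sim\ \sup_{\mathcal P'}E\int(\hat m_n-m)^2d\mu\ \sim\ L_m^2r_n.$

(ii) $\displaystyle\inf_{\tilde\beta}\sup_{\mathcal P'}E|\tilde\beta-\beta|^2\ \sim\ \sup_{\mathcal P'}E|\hat\beta_n-\beta|^2\ \sim\ \Delta_n^2.$

(iii) *For every $\epsilon\in(0,1)$, we have $\inf_{\mathcal P'}P\{|\hat\beta_n-\beta|\le(1+\epsilon)\Delta_n\}\to1$, whereas every sequence of estimators satisfies*

$$\limsup_n\ \inf_{\mathcal P'}P\{|\tilde\beta_n-\beta|\le(1-\epsilon)\Delta_n\}\le\tfrac12.$$

*Remark 2* By Lagrange's method, the $x_j$ in (2.1) solve the water-filling problem

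$$\text{minimize }\sum_j\frac{x_j(1+x_j)}{\lambda_j}\quad\text{subject to}\quad\sum_jS(x_j)\ge h,\quad x_j\ge0.$$

At $h=\log n$ its value is equivalent to $1/r_n$. The objective is the mean squared gradient of a stationary Gaussian field. The constraint involves the von Neumann entropy of that field's covariance operator on $L^2(\mu)$. The function $S$ is the entropy of a bosonic mode, familiar from quantum information (Holevo et al. 1999).

We now turn to local averaging, with $p=1$. Let $W\ne I$ be an $n\times n$ matrix with nonnegative entries and unit row sums. Let $w_1(z),\dots,w_n(z)$ be nonnegative weights with sum one. Both may depend arbitrarily on $\zeta_1,\dots,\zeta_n$, but not on the other observations. With $\tilde X=(I-W)(X_i)_i$ and $\tilde Y=(I-W)(Y_i)_i$, put

$$\hat\beta_W=\tilde X^T\tilde Y/|\tilde X|^2,\qquad \tilde m_w(z)=\sum_iw_i(z)(Y_i-X_i\beta),$$

with any convention when $\tilde X=0$. For $k$NN weights these are the estimators (2.3) and (2.2) of Ling et al. (2020).

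**Theorem 2** *Assume (A1) and $p=1$. There is $c>0$ such that, for all large $n$ and all weights as above,*

$$\sup_{\mathcal P_0}\big(E|\hat\beta_W-\beta|^2\big)^{1/2}\ge c\,r_n\log n,\qquad \sup_{\mathcal P_0}E\int(\tilde m_w-m)^2d\mu\ge c\,r_n\log n.$$

*Remark 3* Theorem 2 covers derivative and principal component semi-metrics, with any local or global smoothing parameter determined by the curves. It does not cover weights selected using the responses.

## 4 Example: Brownian curves

For Brownian motion or the Brownian bridge in $L^2[0,1]$, we have $\lambda_j\sim(\pi j)^{-2}$. Hence $r_n\sim3A_2^2/(\pi^2\log^3n)$, and numerical integration gives $A_2\approx1.99$.

**Table 1** Asymptotic worst-case errors for Brownian curves (constants rounded)

| | Minimax | Local averaging (Theorem 2) |
|---|---|---|
| Mean integrated squared error for $m$ | $1.20\,L_m^2/\log^3n$ | at least $c/\log^2n$ |
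| Root mean squared error for $\beta$ | $0.15\,L_mL_g/(\Sigma_0\log^3n)$ | at least $c/\log^2n$ |

Counting Hermite polynomials instead of the eigenfunctions of (2.3) amounts to deleting the factor $\tanh(s/2)$ in (1.2). This replaces $1.99$ by $3.47$ and gives bounds about three times too large.

## 5 Concluding remarks

For Gaussian curves satisfying (A1) and Lipschitz operators, the linear part of the SFPLR model does not escape the logarithmic rates of its nonparametric part. Theorem 1 gives the exact cost for both.

We have not treated Hölder exponents below one, non-Gaussian curves or exponentially decaying eigenvalues. The lower bound for $\beta$ lets the law of $X-g(\zeta)$ depend on $\zeta$, as the model allows. Independence of these two variables is a further restriction, which can change the rates (Jin et al. 2025). Finally, the approximations improve only with $\log n$, and no claim is made about the computational cost or finite-sample performance of (2.4).

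## 6 Proofs

A sequence is called *negligible* if it is $O((\log n)^{-k})$ for every $k$, uniformly over the model. The letter $c$ denotes positive constants that do not depend on $n$. We write $\mathrm{KL}$ for Kullback–Leibler divergence, $I(\cdot\,;\cdot)$ for mutual information and $\mathcal W_2$ for the quadratic Wasserstein distance.

Besides standard properties of regular variation (Bingham et al. 1987), we use three Gaussian inequalities.

- *Sudakov–Fernique* (Adler and Taylor 2007, Theorem 2.2.3). Of two bounded centred Gaussian processes, the one with smaller increment variances has the smaller expected supremum.
- *Borell–TIS* (Adler and Taylor 2007, Theorem 2.1.1). If such a process has variances at most $v$, its supremum exceeds its mean by $u$ with probability at most $e^{-u^2/(2v)}$.
- *Transportation* (Talagrand 1996). If $\gamma$ is the law of a sequence of independent standard Gaussian variables, then $\mathcal W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ for the $\ell^2$ cost.

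### 6.1 Some technical lemmas

**Lemma 1** *Assume (A1), and let $H(t)=h\to\infty$. Then*

$$tT\sim\frac h{a+1},\qquad \frac1T\sim(a+1)A_a^{\,a}\frac{\lambda_{\lceil h\rceil}}h.$$

*The same holds if $H$ and $T$ are computed from $\lambda_1',\dots,\lambda_J'$, where $J/h\to\infty$ and $\max_j|\lambda_j'/\lambda_j-1|\to0$. Moreover, for each $\delta>0$ there is $C$ such that $\sum_{j>Ch}S(x_j)\le\delta h$ for large $h$.*

*Proof* Let $N(u)=\#\{j:\lambda_j\ge u\}$ and $\nu(ds)=s\,ds/\{4\sinh^2(s/2)\}$. Differentiation in $s_j$ shows that $S(x_j)=\nu([s_j,\infty))$ and $x_j(1+x_j)=\int_{s_j}^\infty d\nu/\psi$. Therefore

$$H(t)=\int N(t/\psi)\,d\nu,\qquad tT=\int\frac t\psi\sum_{\lambda_j\ge t/\psi}\lambda_j^{-1}\,d\nu.$$

As $t\to0$, we have $N(t/\psi)/N(t)\to\psi^{1/a}$. Potter's bounds dominate this ratio by a multiple of $\psi^{1/(2a)}+\psi$, which is $\nu$-integrable. Also $u\sum_{\lambda_j\ge u}\lambda_j^{-1}$ is at most $N(u)$, and is equivalent to $N(u)/(a+1)$ by Karamata's theorem.

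Dominated convergence gives $H(t)\sim A_aN(t)$ and $tT\sim H(t)/(a+1)$. Hence $t\sim A_a^a\lambda_{\lceil h\rceil}$, which proves the first assertion.

For $t$ of this order, the counting function of the $\lambda_j'$ has the same limit and the same domination. Monotonicity of $H$ then gives the second assertion. The last follows by dominated convergence from $\sum_{j>D}S(x_j)=\int(N(t/\psi)-D)_+d\nu$. □

**Lemma 2** *The projection $\Pi$ at level $h$ has rank at most $e^h$. If $u$ is Lipschitz, $|u|\le B$ and $\sum_j\lambda_j^{-1}(\partial_ju)^2\le L^2$ almost everywhere, then*

$$\|u-\Pi u\|_{L^2(\gamma)}^2\le\frac{L^2+2B^2(\delta_nt)^{-1}e^{-\delta_n^2tT/4}}{(1-\delta_n)T}.$$

*Proof* Let $\mathcal Q_0$ be the form (2.3) with $V$ in place of $(V-(1+\delta_n)T)_+$. In one dimension, multiplication by $e^{-y^2/4}$ conjugates $-\partial^2+y\partial+x(1+x)y^2$ to the harmonic oscillator $-\partial^2+(x+\frac12)^2y^2-\frac12$. The eigenvalues of $\mathcal Q_0$ are thus

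$$E_k=\sum_j\lambda_j^{-1}\{(2x_j+1)k_j+x_j\},\qquad k\in\{0,1,\dots\}^J.$$

We have $\mathcal Q\ge\mathcal Q_0-(1+\delta_n)T$. By the min–max principle and (2.2),

$$\operatorname{rank}\Pi\le\#\{k:E_k\le2T\}\le e^{2tT}\sum_ke^{-tE_k}=\prod_j(1+x_j)e^{tx_j(2x_j+1)/\lambda_j}=e^h.$$

For $\xi\sim N(0,1)$ and $0\le v\le1/4$, one has $\log Ee^{v(\xi^2-1)}\le2v^2$. Since $t\alpha_j\le1/2$, it follows that $\int e^{\theta t(V-T)}d\gamma\le e^{\theta^2tT}$ for $0<\theta\le1/2$. Taking $\theta=\delta_n/2$ and using $v_+\le e^{\theta tv}/(\theta t)$, we get

$$\int(V-(1+\delta_n)T)_+d\gamma\le2(\delta_nt)^{-1}e^{-\delta_n^2tT/4}.$$

Finally, $\mathcal Q$ is nonnegative, so $(1-\delta_n)T\|u-\Pi u\|^2\le\mathcal Q(u)$. □

We next construct the least favourable operators. Fix $b\in\{1,2\}$ and $\delta\in(0,1/4)$, and apply (2.1) to the true eigenvalues with $H(t)=(1+2\delta)b\log n$. By Lemma 1,

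$$tT\asymp\log n,\qquad 1/T\sim(1+2\delta)^{-(a+1)}r_{n^b}, \tag{6.1}$$

and there is $D=O(\log n)$ with $\sum_{j\le D}S(x_j)\ge(1+\delta)b\log n$.

We identify a function on $\mathbb R^D$ with the corresponding function of the scores $z=(\langle\zeta,e_j\rangle)_{j\le D}$. This preserves Lipschitz constants. The law of $z$ is also written $\mu$.

Let $G$ be the continuous centred Gaussian field on $\mathbb R^D$ with covariance

$$E\,G(z)G(z')=\exp\Big\{-\tfrac12\sum_{j\le D}\alpha_j(z_j-z_j')^2\Big\}.$$

Put $M=(\log n)^{1/4}$ and $\rho=\delta/\sqrt T$. Let $[\,\cdot\,]$ denote clipping to $[-M,M]$, and write $u_\rho(z)=E_\xi u(z+\rho\xi)$ with $\xi\sim N(0,I_D)$. Define

$$f(z)=\inf_{z'}\big\{[G(z')]+(1+\delta)\sqrt T\,|z-z'|\big\},\qquad F=f_\rho/\kappa,\qquad \kappa^2=\operatorname{Var}G_\rho(0).$$

Jensen's inequality gives $e^{-\delta^2}\le\kappa^2\le1$. Hence $|F|\le2M$, and $F$ is $(1+2\delta)\sqrt T$-Lipschitz.

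**Lemma 3** *Let $Z$ be a random element with $I(G;Z)\le n^b\log^4n$. Put $\bar f=E(f\mid Z)$, and let $P_z$ be the conditional law of $F(z)$ given $Z$. There is $c_0>0$ such that, with probability tending to one,*

$$\int(\bar f^{\,2})_\rho\,d\mu\le n^{-2c_0},\qquad \int\mathcal W_2^2\big(P_z,N(0,1)\big)\,\mu(dz)\le e^{-M}. \tag{6.2}$$

*Proof* *Step 1: $f$ is close to $[G]$.* The increment variances of $G$ are bounded by those of the linear field $\sum_j\sqrt{\alpha_j}\,\xi_jz_j$. By Sudakov–Fernique, Borell–TIS and $\alpha_j\le1/(2t)$, for every $z$ and every $v>0$,

$$P\Big\{\sup_{|z'-z|\le v}\big(G(z)-G(z')\big)>(1+\delta/2)v\sqrt T\Big\}\le e^{-\delta^2tT/4}\le n^{-c}.$$

Apply this to the radii

$$v_i=\frac{2M}{\sqrt T}\Big(\frac{1+\delta/2}{1+\delta}\Big)^i,\qquad 0\le i\le i_*=\lceil\log n\rceil.$$

Outside an event of probability $O(n^{-c})$, we obtain $G(z)-G(z')\le(1+\delta)\sqrt T\max(|z-z'|,v_{i_*})$ for all $|z-z'|\le v_0$. More distant points do not affect the infimum defining $f(z)$. So $0\le[G(z)]-f(z)\le2\sqrt T\,v_{i_*}=O(n^{-c})$ outside that event. Uniformly in $z$, it follows that

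$$E(f(z)-[G(z)])^2=O(n^{-c}),\qquad E(f(z)-G(z))^2=O(e^{-M^2/2}). \tag{6.3}$$

*Step 2: the spectrum of $G$.* Under $N(0,v)$, the kernel $e^{-\alpha(z-z')^2/2}$ has eigenvalues $x^k/(1+x)^{k+1}$, $k\ge0$, where $x(1+x)=\alpha v$ (Rasmussen and Williams 2006, Sect. 4.3.1). Let $\mu'=\mu*N(0,\rho^2I_D)$. The covariance eigenvalues $\tau_k$ of $G$ in $L^2(\mu')$ therefore form a product of geometric laws with means $x_j'\ge x_j$.

Let $k$ be geometric with mean $x$, and let $s=\log(1+1/x)$. Then $sk$ is stochastically smaller than a standard exponential variable. Thus $Ee^{-\theta sk}\le1-\theta sx+\theta^2$ for $\theta>0$, and

$$\sum_k\tau_k^{1+\theta}\le\exp\Big\{-\theta\sum_{j\le D}S(x_j')+\theta^2D\Big\}.$$

Take $\tau=n^{-b(1+\delta/2)}$ and a small fixed $\theta$. Since $S$ is increasing and $D=O(\log n)$,

$$\sum_{\tau_k>\tau}\tau_k\le\tau^{-\theta}\sum_k\tau_k^{1+\theta}\le\exp\{-\tfrac12\theta b\delta\log n+\theta^2D\}\le n^{-c}.$$

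*Step 3: coupling.* Given $Z$, couple the conditional law of $G$ with a field $G'$ having the unconditional law. Apply the transportation inequality to the standardized Karhunen–Loève coordinates with $\tau_k\le\tau$, and extend the coupling arbitrarily to the others. Averaging over $Z$ gives

$$E\|G-G'\|_{L^2(\mu')}^2\le2\tau I(G;Z)+4\sum_{\tau_k>\tau}\tau_k=O(n^{-c}). \tag{6.4}$$

By symmetry, $E([G'(z)]\mid Z)=0$. Hence (6.3) and (6.4) give

$$E\int(\bar f^{\,2})_\rho\,d\mu=E\int\bar f^{\,2}d\mu'=O(n^{-c}).$$

Given $Z$, the variable $G'_\rho(z)/\kappa$ is standard normal. The second integral in (6.2) therefore has expectation at most $\kappa^{-2}E\|f-G'\|^2_{L^2(\mu')}=O(e^{-M^2/2})$. Markov's inequality completes the proof. □

The next lemma is the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012).

**Lemma 4** *Let $O_i=(\zeta_i,\tilde F_i)$, $i\ge1$, be i.i.d. given $G$. Suppose that $\zeta_i$ is independent of $G$ and that $\tilde F_i$ lies in a fixed set of size $A$. For each integer $k_0\ge1$ there is $k\le nk_0$ such that $Z=(O_1,\dots,O_k)$ satisfies $I(G;Z)\le nk_0\log A$ and*

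$$E\,\mathrm{KL}\big(\mathcal L(O_{k+1},\dots,O_{k+n}\mid Z)\,\big\|\,\mathcal L(O_{k+1}\mid Z)^{\otimes n}\big)\le\frac{n\log A}{k_0}.$$

*Proof* Let $a_k$ be the conditional Shannon entropy of $\tilde F_{k+1}$ given $\zeta_{k+1},O_1,\dots,O_k$. This sequence is nonincreasing and lies in $[0,\log A]$. By the chain rule, the expected divergence equals $\sum_{j<n}(a_k-a_{k+j})\le n(a_k-a_{k+n})$. For some $k\in\{0,n,\dots,(k_0-1)n\}$, the last difference is at most $(\log A)/k_0$. Since the curves are independent of $G$, we also have $I(G;Z)\le k\log A$. □

The last lemma constructs exchangeable pairs with linear regression, in the sense of Stein (1986). They will allow the errors to be independent of the covariates.

**Lemma 5** *Let $q>0$ be sufficiently small, and let $Q$ be a centred law with finite support in $[-q^{-1/4},q^{-1/4}]$. There is an exchangeable pair $(U,U')$ with marginal $Q$ and $E(U'\mid U)=(1-q)U$. If $\mathcal W_2(Q,N(0,1))\le q^6$, the pair can be chosen so that $E(U-U')^4\le240q^2$.*

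*Proof* It suffices to construct symmetric masses $\pi(u,u')\ge0$, $u\ne u'$, such that

$$\sum_{u'}\pi(u,u')(u'-u)=-quQ(u),\qquad \sum_{u'}\pi(u,u')\le Q(u). \tag{6.5}$$

The remaining mass is then placed on the diagonal. The choice $\pi(u,u')=qQ(u)Q(u')$ proves the first assertion.

For the second, we break long jumps into short ones. Put $d=2\sqrt q$ and $u_*=2\sqrt{\log(1/q)}$. Call $I_i=[id,(i+1)d)$ a *relay cell* if $i$ is even and $I_i\subset[-u_*,u_*]$.

Given $u<u'$, draw one point from $Q(\cdot\mid I_i)$ in each relay cell contained in $[u+d,u'-d]$. This gives a path $u=u_0<u_1<\dots<u_l=u'$. Give both orientations of the edge $\{u_{j-1},u_j\}$ the mass

$$qQ(u)Q(u')\,\frac{u'-u}{u_j-u_{j-1}}.$$

Define $\pi$ by averaging over the paths and summing over $u<u'$. In the first sum of (6.5), the two contributions at each interior vertex cancel, and those at the endpoints are unchanged. So that identity still holds.

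We now check the inequality in (6.5). Let $\varphi$ be the standard normal density. The Kolmogorov distance between $Q$ and $N(0,1)$ is at most $\mathcal W_2^{1/2}\le q^3$, while $\varphi\ge q^2/3$ on $[-u_*,u_*]$. Uniformly over the relay cells, therefore,

$$Q(I_i)\sim d\,\varphi(id),\qquad \sum_{u\le id<u'}Q(u)Q(u')(u'-u)=\sum_{u'>id}u'Q(u')\sim\varphi(id)$$

as $q\to0$. Here the equality uses that $Q$ is centred, and the last equivalence follows from $u1\{u>x\}=(u-x)_++x1\{u>x\}$.

Every edge touching an interior vertex has length at least $d$. The mass at a point $u$ from its use as an interior vertex is thus at most $(2+o(1))q\,d^{-2}Q(u)=(\frac12+o(1))Q(u)$. Its mass as an endpoint is at most $q(1+2q^{-1/4}/d)Q(u)=o(1)Q(u)$. This proves (6.5).

If $u,u'\in[-u_*,u_*]$, every edge of their path has length at most $5d$. These pairs contribute at most $2q(5d)^2\operatorname{Var}(Q)=(200+o(1))q^2$ to the fourth moment. The others contribute at most $2q(2q^{-1/4})^4Q\{|u|>u_*\}=o(q^2)$. □

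### 6.2 Proof of Theorem 1

It is enough to prove the upper bounds over $\mathcal P$ and the lower bounds over $\mathcal P_0$.

*Proof of the upper bounds* We have $E\|\hat\Gamma-\Gamma\|_{\rm HS}^2=O(1/n)$, so $\|\hat\Gamma-\Gamma\|_{\rm HS}\le n^{-2/5}$ outside an event of probability $O(n^{-1/5})$. Both losses are $O(\log^2n)$, so events of negligible probability can be ignored. We condition on a first subsample satisfying this inequality.

Then $n^c\le J=O(n^{1/20})$, and $\hat\lambda_j/\lambda_j\to1$ uniformly in $j\le J$. If $\hat P$ is the projection onto the span of $\hat e_1,\dots,\hat e_J$, then

$$E\|\zeta-\hat P\zeta\|^2\le\sum_{j>J}\lambda_j+2Jn^{-2/5}=O(n^{-c}). \tag{6.6}$$

The vector $y=y(\zeta)$ is centred Gaussian, with covariance within $n^{-7/20}$ of the identity in operator norm. Its density $\omega$ with respect to $\gamma$ is therefore $1+O(n^{-1/4})$ on $\{|y|^2\le n^{1/10}\}$. The complement of this ball has negligible probability under both laws.

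Below, norms and inner products are those of $L^2(\gamma)$. For an operator $v$, put $v^\circ(y)=v(\sum_j\hat\lambda_j^{1/2}y_j\hat e_j)$. If $v$ is $L$-Lipschitz and $|v|\le B$, Lemmas 1 and 2 give

$$\|v^\circ-\Pi_bv^\circ\|^2\le(L^2+o(1))\,r_{n^b},\qquad \operatorname{rank}\Pi_b\le n^{b(1-\delta_n)}. \tag{6.7}$$

Let $R$ be $Y$ or a coordinate of $X$. Put $v=E(R\mid\zeta=\cdot)$ and $v^*=\omega\,E(R^*\mid y)$. Then $E\{R^*u(y)\}=\langle v^*,u\rangle$ for $u\in L^2(\gamma)$. By (A4), $E[R^21\{|R|>n^{\delta_n/4}\}]$ is negligible. Together with (6.6) and the bound on $\omega$, this shows that $\|v^*-v^\circ\|$ is negligible. For two such variables, $E\{v(\zeta)v'(\zeta)\}-\langle v^\circ,v'^\circ\rangle$ is likewise negligible.

The pair statistic in $\hat C(R,R')$ has mean $\langle\Pi_2v^*,\Pi_2v'^*\rangle$. By Hoeffding's decomposition its variance is

$$O\big(n^{\delta_n/2-1}+n^{\delta_n-2}\operatorname{rank}\Pi_2\big)=O(n^{-\delta_n}),$$

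which is negligible. The other term in $\hat C$ has variance $O(1/n)$. Writing $v^\perp=v^\circ-\Pi_2v^\circ$, we obtain

$$\hat C(R,R')=E\operatorname{Cov}(R,R'\mid\zeta)+\langle v^\perp,v'^\perp\rangle+\Xi,$$

with $E\Xi^2$ negligible. Now $E\operatorname{Cov}(X,Y\mid\zeta)=\Sigma\beta$ and $E(Y\mid\zeta)=g^T\beta+m$. Outside an event of negligible probability, it follows that

$$\hat C(X,X)=\Sigma+o(1),\qquad \hat C(X,Y)-\hat C(X,X)\beta=\langle g^\perp,m^\perp\rangle+o(r_n).$$

Apply (6.7) to $m$ and to $e^Tg$ for unit vectors $e$. This gives $|\langle g^\perp,m^\perp\rangle|\le(1+o(1))L_mL_gr_{n^2}$. By (A3), $|\hat\beta_n-\beta|\le(1+o(1))\Delta_n$, which proves the upper bounds in (ii) and (iii).

Next, $n_1^{-1}\sum_iR_i^*K_1(\cdot,y_i)$ has mean $\Pi_1v^*$ and integrated variance $O(n^{\delta_n/2-1}\operatorname{rank}\Pi_1)$, which is negligible. Before clipping, $\hat m_n$ therefore equals

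$$\Pi_1m^\circ-(\Pi_1g^\circ)^T(\hat\beta_n-\beta),$$

up to a term whose mean squared norm is negligible. The second summand has mean squared norm $O(r_n^2)$. So (6.7) gives $E\|\hat m_n-m^\circ\|^2\le(1+o(1))L_m^2r_n$, and clipping does not increase this error for large $n$. The bound on $\omega$ and (6.6) transfer it to $L^2(\mu)$. □

*Proof of the lower bound in (i)* Use the construction preceding Lemma 3 with $b=1$. Take $\beta=0$, let the coordinates of $X$ be independent symmetric signs times $\sqrt{\Sigma_0}$, independent of $\zeta$, and put

$$m=\frac{L_mF}{(1+2\delta)\sqrt T}.$$

For large $n$ this defines a prior on $\mathcal P_0$. The sample $Z$ satisfies $I(G;Z)\le n\sup m^2/(2\sigma^2)\le n$.

The standard deviation of $P_z$ differs from one by at most $\mathcal W_2(P_z,N(0,1))$. By Lemma 3, the Bayes risk is therefore at least $(1-o(1))L_m^2/\{(1+2\delta)^2T\}$. Use (6.1) and let $\delta\to0$. □

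*Proof of the lower bounds in (ii) and (iii)* Use the construction with $b=2$.

*Step 1: near independence.* Obtain $\tilde F_i$ by rounding $F(\zeta_i)$ at random to a neighbouring point of $n^{-3}\mathbb Z$, so that $E(\tilde F_i\mid G,\zeta_i)=F(\zeta_i)$. Apply Lemma 4 with $k_0=\lceil n\log^2n\rceil$ and $\log A=O(\log n)$. The expected divergence tends to zero, and $I(G;Z)=O(n^2\log^3n)$.

By Lemma 3 and Markov's inequality, we can fix a value of $Z$ for which (6.2) holds and the divergence is $o(1)$. From now on the prior for $G$ is its conditional law given this value. Let $\mathbb P_1$ be the resulting marginal law of $(\zeta,\tilde F)$. By Pinsker's inequality,

$$\big\|\mathcal L\big((\zeta_i,\tilde F_i)_{i\le n}\big)-\mathbb P_1^{\otimes n}\big\|_{\rm TV}\to0. \tag{6.8}$$

*Step 2: centring.* The prior mean of $F$ is $\bar F=\bar f_\rho/\kappa$. Put

$$\mathcal G=\{z:(\bar f^{\,2})_\rho(z)\le n^{-c_0}\},\qquad \rho_1=\frac{M^{3/2}}{\sqrt T},\qquad \chi(z)=\Big(1-\frac{\operatorname{dist}(z,\mathcal G)}{\rho_1}\Big)_+.$$

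By (6.2), $\mu(\mathcal G^c)\le n^{-c_0}$. We bound the gradient of $\bar F$ near $\mathcal G$ by a change of measure, in the spirit of the Harnack inequality of Wang (1997). For $z\in\mathcal G$, $|v|\le\rho_1$ and a unit vector $e$,

$$\partial_e\bar f_\rho(z+v)=\rho^{-1}E_\xi\Big[\bar f(z+\rho\xi)\,e^T(\xi-v/\rho)\,e^{\xi^Tv/\rho-|v|^2/(2\rho^2)}\Big].$$

By Cauchy–Schwarz, its absolute value is at most

$$\rho^{-1}n^{-c_0/2}(1+\rho_1^2/\rho^2)^{1/2}e^{\rho_1^2/(2\rho^2)}.$$

This tends to zero because $\rho_1^2/\rho^2=M^3/\delta^2=o(\log n)$. Also $|F-\bar F|\,|\nabla\chi|\le4M/\rho_1=o(\sqrt T)$. For large $n$, the function $U=\chi(F-\bar F)$ is therefore $(1+3\delta)\sqrt T$-Lipschitz.

*Step 3: two hypotheses.* Put

$$L_m'=\frac{L_m}{1+3\delta},\qquad L_g'=\frac{L_g}{1+3\delta},\qquad q=\frac{2L_g'^2}{(1+\delta)\Sigma_0T},\qquad \Delta=\frac{L_m'L_g'}{(1+\delta)\Sigma_0T}.$$

Let $\tilde U=\chi(\zeta)(\tilde F-\bar F(\zeta))$, and let $Q_z$ be its law given $\zeta=z$ under $\mathbb P_1$. This law is centred and finitely supported, and $|\tilde U|\le4M+1\le q^{-1/4}$ for large $n$. By (6.2), $\mathcal W_2(Q_z,N(0,1))\le q^6$ outside a set of negligible $\mu$-measure.

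Given $(\zeta,\tilde U)$, draw $U'$ from the conditional law in the pair that Lemma 5 associates with $Q_\zeta$, using the second construction wherever it applies. Both constructions are measurable in $\zeta$. For each sign, define

$$X_1=\pm\frac{L_g'(\tilde U-U')}{q\sqrt T},\qquad \beta=(\pm\Delta,0,\dots,0)^T,\qquad m=-\frac{L_m'U}{\sqrt T}.$$

The other coordinates of $X$ are independent symmetric signs times $\sqrt{\Sigma_0}$, and $Y$ follows (1.1) with independent $N(0,\sigma^2)$ errors. For almost every $G$,

$$E(X_1\mid\zeta,G)=\pm L_g'U(\zeta)/\sqrt T.$$

Thus (A2) holds, and $\beta$, $m$ and $g$ tend uniformly to zero.

*Step 4: the hypotheses are indistinguishable.* Replacing $U(\zeta)$ by $\tilde U$ in $Y$ shifts the mean of a Gaussian variable by $O(n^{-3})$. It changes the law of the sample by $O(n^{-2})$ in total variation. After this replacement,

$$X_1=\pm\frac{L_g'(\tilde U-U')}{q\sqrt T},\qquad Y=-\frac{L_m'(\tilde U+U')}{2\sqrt T}+\varepsilon.$$

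Each observation is now obtained from $(\zeta_i,\tilde F_i)$ through a Markov kernel that does not involve $G$. Under $\mathbb P_1$ the pair $(\tilde U,U')$ is exchangeable given $\zeta$, so the two signs give the same law of $(Y,X,\zeta)$. By (6.8), the two mixture laws of the sample are at total variation distance $o(1)$.

*Step 5: the moment conditions.* The pairs satisfy $E(\tilde U-U')^2=2qE\tilde U^2$. Moreover, $|X_1|$ is bounded by a power of $\log n$, so the exceptional values of $\zeta$ in Step 3 contribute $o(1)$ to its moments. Under $\mathbb P_1$, Lemma 5 therefore gives

$$EX_1^2\to(1+\delta)\Sigma_0,\qquad EX_1^4\le60(1+\delta)^2\Sigma_0^2+o(1).$$

By Chebyshev's inequality, the sample means of $X_1^2$ and $X_1^4$ are within $o_P(1)$ of these moments under the product law. By (6.8), the same holds under the mixture law. Under the mixture they are also within $o_P(1)$ of $E(X_1^2\mid G)$ and $E(X_1^4\mid G)$.

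Hence the conditional moments are within $o(1)$ of the displayed ones with prior probability $1-o(1)$. Since $g\to0$ and $60(1+\delta)^2<100$, conditions (A3) and (A4) hold on that event. Both priors thus give mass $1-o(1)$ to $\mathcal P_0$.

*Step 6: conclusion.* For every real $x$, the two losses $\min\{(x\mp\Delta)^2,4\Delta^2\}$ have sum at least $2\Delta^2$. Steps 4 and 5 then give

$$\inf_{\tilde\beta}\sup_{\mathcal P_0}E|\tilde\beta-\beta|^2\ge(1-o(1))\Delta^2.$$

Similarly, the events $\{|\tilde\beta_1\mp\Delta|<\Delta\}$ are disjoint, so $\inf_{\mathcal P_0}P\{|\tilde\beta-\beta|<\Delta\}\le\frac12+o(1)$. By (6.1), $\Delta/\Delta_n$ converges to a limit that tends to one as $\delta\to0$. This proves both lower bounds. □

### 6.3 Proof of Theorem 2

Let $D=\lceil100\log n\rceil$, and let $\zeta_0$ be an independent new curve. The vectors $\xi_i=(\lambda_j^{-1/2}\langle\zeta_i,e_j\rangle)_{j\le D}$, $0\le i\le n$, are independent and standard Gaussian. By union bounds, with probability tending to one,

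$$|\xi_i|^2\ge D/2,\qquad \xi_i^T\xi_l/|\xi_i|\le3\sqrt{\log n},\qquad |\xi_{ij}|\le3\sqrt{\log n}$$

for all $i\ne l$ and all $j$. On this event, each $\xi_i$ is at distance at least $\sqrt{D/2}-3\sqrt{\log n}\ge\sqrt D/3$ from the convex hull of the others.

Put $L=\min(L_m,L_g)$. For $j\le D$, let $m_j(\zeta)$ be $L(\lambda_D/\lambda_j)^{1/2}\langle\zeta,e_j\rangle$ clipped to $[-B,B]$. Since $\lambda_D\log n\to0$, the clipping is inactive on the above event for large $n$. Consider the law in $\mathcal P_0$ with $\beta=0$, $m=g=m_j$ and $X=g(\zeta)+\eta$, where $\eta$ is an independent symmetric sign times $\sqrt{\Sigma_0}$.

On the event, the squared conditional bias of $\tilde m_w(\zeta_0)$, averaged over $j$, equals

$$\frac{L^2\lambda_D}D\Big|\xi_0-\sum_iw_i(\zeta_0)\xi_i\Big|^2\ge\frac{L^2\lambda_D}9.$$

Since $\lambda_D\asymp r_n\log n$, this proves the second inequality.

For the first, put $d_W=\sum_i(1-W_{ii})^2>0$, $u_j=(I-W)(m_j(\zeta_i))_i$ and $\tilde\eta=(I-W)(\eta_i)_i$. Row $i$ of $I-W$ is $1-W_{ii}$ times the difference between the $i$th unit vector and a probability vector on the other indices. On the event, for large $n$,

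$$\frac1D\sum_j|u_j|^2\ge\frac{L^2\lambda_Dd_W}9,\qquad |u_j|^2\le36L^2\lambda_Dd_W\log n\le\Sigma_0d_W.$$

Given the curves, $E|\tilde\eta|^2\le2\Sigma_0d_W$. By symmetry and Markov's inequality, with conditional probability at least $1/4$ we have both $\tilde\eta^Tu_j\ge0$ and $|\tilde\eta|^2\le8\Sigma_0d_W$. In that case, if $u_j\ne0$, the mean of $\hat\beta_W$ over the errors is

$$\frac{(u_j+\tilde\eta)^Tu_j}{|u_j+\tilde\eta|^2}\ge\frac{|u_j|^2}{15\,\Sigma_0d_W}.$$

Squaring, averaging over $j$ and using Jensen's inequality gives $\sup_{\mathcal P_0}E|\hat\beta_W-\beta|^2\ge c\lambda_D^2$. □
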